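# A Square-Root Law for Rare-Event Simulation with Many Dominating Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) for light-tailed rare events mixes one exponential tilt per dominating point, and its known dimension-free error bounds grow linearly in the number $m$ of these points. We determine how far this dependence can be improved. Suppose that the input is Gaussian, the dominating points are known, and a black-box set of probability $\mu\le\kappa^2/8$ fills at least a fixed fraction $\kappa\in(0,1)$ of the half-space behind each point. We prove that, in every dimension, the union of these half-spaces has probability at most $m^{1/2+o(1)}\mu$. Hence $m^{1/2+o(1)}$ simulator calls suffice to estimate $\mu$ to constant relative accuracy. No adaptive algorithm has a smaller exponent, even for orthogonally monotone sets defined by ReLU networks of size polylogarithmic in $m$. For the standard mixture, suitable weights give relative error at most $\sqrt{\log(1/\mu)}\,m^{4/5+o(1)}$, and no weights improve on $4/5$ in the worst case. For independent exponential inputs and $\kappa=1/2$, no algorithm improves on the exponent $1$. In all the lower bounds for optimized methods, the dimension grows with $m$.

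## 1. Introduction

Estimating a small probability by simulation usually requires a change of measure. For light-tailed inputs, the classical design locates the dominating points of the rare-event set and samples from a mixture with one component at each (Sadowsky and Bucklew 1990). Its efficiency theory lets the event become rarer while the number $m$ of components stays fixed.

That regime does not describe sets defined by machine learning models, where $m$ can be exponential in the size of the model. The goal of this paper is to find the *true statistical price of $m$ dominating points*, both for the classical mixture and for the best possible algorithm.

### 1.1. Motivation

Arief et al. (2021) propose Deep-PrAE, which learns an outer approximation of a black-box monotone set, finds its dominating points, and runs the mixture IS. Their reason for using a neural network is that the relative error bound is linear in $m$. In their driving example, the network reduces $m$ from 5,644 to 42. They also introduce a relaxed efficiency certificate, which asks only for an upper bound on the probability, and they show that a missed dominating point can cause undetected under-estimation.

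This leaves three questions. Is the linear price real? How tight can a certified upper bound be when the budget is too small to pay that price? Does a complete list of dominating points remove the risk of under-estimation?

### 1.2. Overview of the Results

Each dominating point determines a half-space. We assume that the points are known, that the set fills a fraction $\kappa$ of each half-space, and that its probability satisfies $\mu\le\kappa^2/8$. We count simulator calls, and treat other computation as free. For fixed $\kappa\in(0,1)$, the worst-case exponents of $m$, taken over all dimensions, are as follows.

| Input | Method | Exponent | Reference |
|---|---|---|---|
| Gaussian | Mixture with equal weights | $1$ | Section 2.2 |
| Gaussian | Mixture with the best weights | $4/5$ | Theorems 3 and 5 |
| Gaussian | Best adaptive algorithm | $1/2$ | Theorems 1 and 4 |
| Exponential, $\kappa=1/2$ | Best adaptive algorithm | $1$ | Theorem 6 |

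The two mixture bounds also carry a factor of the order of the distance from the mean to the dominating points.

For Gaussian input, the best upper bound that can be certified with $n$ calls is too large by a worst-case factor of order $1+m^{1/2+o(1)}/n$. When $\kappa$ is of order $m^{-\tau}$ with $0\le\tau<1$, and the dominating points have norm $m^{o(1)}$, the exponent $1/2$ becomes exactly $(1+\sqrt\tau)^2/2$. Finally, under-estimation can go undetected even when every dominating point is used with optimal weights.

The arguments have three ingredients:

1. **Sparse selection.** We pick a subfamily of half-spaces whose probabilities sum to $O(\mu/\kappa)$.
2. **Gaussian convexity.** Ehrhard's inequality shows that a slight enlargement of this subfamily covers all but a polynomially small part of every other half-space.
3. **A common-factor example.** One dominant risk factor, combined with many weak ones, attains both Gaussian exponents.

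Section 2 gives the setting and earlier bounds. Section 3 presents the guarantees, and Section 4 the matching examples. Proofs are in the Appendix.

## 2. Statistical Challenges with Many Dominating Points

We first fix the setting (Section 2.1), and then review what is known (Section 2.2).

### 2.1. Dominating Points and Efficiency

The target is $\mu=P(X\in\mathcal S)$ for a Borel set $\mathcal S\subset\mathbb R^d$. Except in Section 4.3, $X\sim N(0,I_d)$. The upper bounds extend to every nondegenerate Gaussian by an affine change of variables. We write $P(A)$ for $P(X\in A)$, and $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail.

Given nonzero points $a_1,\dots,a_m$ with $m\ge2$, put

$$H_j=\{x:a_j^T(x-a_j)\ge0\},\qquad p_j=P(H_j),\qquad \pi_j=e^{-\|a_j\|^2/2}.$$

We call $\mathcal U=\bigcup_jH_j$ the *envelope*, and write $U=P(\mathcal U)$. The points form a *dominating set* for $\mathcal S$ if they lie in $\mathcal S$, the envelope contains $\mathcal S$, and no point can be dropped. A set is *orthogonally monotone* if it is closed under increasing any coordinate.

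**Assumption 1.** *For some $\kappa\in(0,1]$, we have $\mathcal S\subset\mathcal U$, $P(\mathcal S\mid H_j)\ge\kappa$ for every $j$, and $\mu\le\kappa^2/8$.*

The parameter $\kappa$ measures the difficulty at a single dominating point, and so separates it from the difficulty of combining $m$ of them. Arief et al. obtain such a bound at the most likely point, with $1/\kappa$ polynomial in the rarity parameter, in the proof of their Theorem 1. We require it at every point. For instance, $\kappa=2^{-k}$ works if $\mathcal S$ contains, for each $j$, the intersection of $H_j$ with $k$ further half-spaces through $a_j$, where all $k+1$ normals are orthogonal. A closely related quantity is

$$K=\max_j\frac{\pi_j}{P(\mathcal S\cap H_j)}\le\frac{\sqrt{2\pi}\,(1+\max_j\|a_j\|)}{\kappa}.\tag{1}$$

An *algorithm* knows the input distribution, the points $a_j$, and $\kappa$. It may call the simulator at any point $x$, adaptively and at random, to learn whether $x\in\mathcal S$.

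The *mixture IS* with weights $\alpha_j$ draws from $\tilde P=\sum_j\alpha_jN(a_j,I_d)$ and averages $n$ independent copies of

$$Z=L(X)\mathbb 1(X\in\mathcal S),\qquad \frac1{L(x)}=\sum_j\frac{\alpha_j}{\pi_j}e^{a_j^T(x-a_j)}.\tag{2}$$

Following Arief et al., its *relative error* is $RE=\widetilde{\mathrm{Var}}(Z)/\mu^2$.

### 2.2. Existing Bounds

With equal weights, $L\le m\pi_j$ on $H_j$, so $RE\le mK$. This linear growth does occur. In $\mathbb R^2$, take $a_1=(\gamma,0)$ with $\bar\Phi(\gamma)\le1/(2m)$. Take $m-1$ further distinct points on the circle of radius $\gamma$, and let $\mathcal S=\mathcal U$. If the further points are close enough to $(0,\gamma)$, the Cauchy–Schwarz inequality gives
$$RE+1\ge \frac{p_1^2}{\mu^2\tilde P(H_1)}\ge \frac m5 .$$

The closest earlier result is due to Owen, Maximov and Chertkov (2019), who mix the conditional laws $P(\cdot\mid H_j)$. For a subset of $\mathcal U$ their variance bound is $\mu(\sum_jp_j-\mu)$, which gives $RE\le m/\kappa$ under Assumption 1. We know of no earlier dimension-free bound in this setting that is sublinear in $m$, and of no lower bound in $m$ for general algorithms.

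Several other works bear on the problem. He and Owen (2014) optimize mixture weights by convex programming. Bai et al. (2020) find the dominating points of neural networks by mixed integer programming. Bai et al. (2021) show that less significant dominating points can be dropped under a weaker notion of efficiency. That reduction does not apply to our examples, in which all points are equally significant. Chatterjee and Diaconis (2018) analyze in general how IS fails below a critical sample size.

## 3. The Envelope Framework

Section 3.1 bounds the conservativeness of the envelope and turns the bound into an estimator. Section 3.2 applies the same geometry to the mixture IS. Neither uses monotonicity. Throughout,

$$V=2+2\sqrt{2\log(2/\kappa)},\qquad \Lambda=\frac2\kappa\,e^{V\sqrt{\log m}}.$$

Note that $\Lambda=m^{o(1)}$ whenever $1/\kappa=m^{o(1)}$.

### 3.1. Overview and Guarantees

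The number $U$ is an upper bound on $\mu$ that costs no simulator calls. In structural reliability it is the first-order approximation for a series system (Hohenbichler and Rackwitz 1983). The union bound gives $U\le m\mu/\kappa$. For arbitrary events and fixed $\kappa<1$, linear growth is unavoidable, since the events may share a core and be disjoint elsewhere. Gaussian half-spaces cannot overlap in this way.

**Theorem 1 (Square-root law).** *Under Assumption 1, in every dimension,*
$$\mu\le U\le2\Lambda\sqrt m\,\mu.$$

The proof starts with a selection rule borrowed from the covering argument of Córdoba and Fefferman (1975). Begin with $J=\emptyset$, and for $j=1,\dots,m$ in turn,

$$\text{add $j$ to $J$ if }\quad P\Big(\bigcup_{i\in J}H_i\ \Big|\ H_j\Big)\le\frac\kappa2.\tag{3}$$

Write $r_j=\|a_j\|$, $u_j=a_j/r_j$ and $\lambda_j=\varphi(r_j)/\bar\Phi(r_j)$. Define

$$\ell_j(x)=\lambda_j(u_j^Tx-r_j),\qquad h(x)=\max_{i\in J}\ell_i(x),\qquad\sigma=\frac{2\mu}\kappa.$$

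The set $\{h\ge-s\}$ is the union of the selected half-spaces, each moved toward the origin.

**Lemma 1 (Gaussian covering).** *Under Assumption 1, $\sum_{i\in J}p_i\le\sigma$, and $P(h\ge t)\le\sigma e^{-t}$ for every real $t$. Moreover, for every $j\le m$, $s>0$ and $k\ge1$,*
$$P(h<-ks\mid H_j)\le\Big(\frac\sigma{p_j}\,e^{-s+V\sqrt{2s}}\Big)^{k^2}.\tag{4}$$

To see why a square root appears, take $k=1$. A convex function of a Gaussian vector has a lighter lower tail than upper tail, a consequence of Ehrhard's inequality that Paouris and Valettas (2018) used to prove small deviation bounds. Thus the part of $H_j$ where $h<-s$ has probability not much above $\sigma e^{-s}$. The enlarged half-spaces have probability at most $\sigma e^s$. The total is about $\sigma(e^s+me^{-s})$, which is smallest at $e^s=\sqrt m$.

When $\kappa$ is polynomially small in $m$, the factor $\Lambda$ is wasteful. A second argument gives the exact exponent in that range.

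**Theorem 2 (Thin sets).** *Let $\mathcal S\subset\mathcal U$, and suppose that the constant $K$ in (1) satisfies $K<m$. Then, in every dimension,*
$$U\le\mu\exp\Big\{\tfrac12\big(\sqrt{\log m}+\sqrt{\log K}\big)^2\Big\}.$$

The factor on the right is smaller than $mK$ throughout this range. Both theorems lead to the following estimator.

**Algorithm 1 (Envelope sampling).** The inputs are the points $a_j$, a budget $n\ge1$, and $\epsilon,\delta\in(0,1)$.

1. Choose $j$ with probability proportional to $p_j$, and draw a point from $P(\cdot\mid H_j)$. Accept it if it lies in none of $H_1,\dots,H_{j-1}$. Repeat until $n$ points are accepted.
2. Call the simulator at the accepted points, and let $Y$ be the number that lie in $\mathcal S$.
3. Output $\hat\mu_n=\dfrac Un\Big(Y+\dfrac1{4\epsilon\delta}\Big)$.

Step 1 is the rejection scheme of Karp, Luby and Madras (1989). It samples exactly from $P(\cdot\mid\mathcal U)$, with acceptance probability $U/\sum_jp_j\ge1/m$. It therefore also gives $U$ to any desired accuracy without the simulator, and we regard $U$ as known.

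**Corollary 1 (Conservativeness at every budget).** *If $\mathcal S\subset\mathcal U$ and $\mu>0$, then with probability at least $1-\delta$,*
$$1-\epsilon\le\frac{\hat\mu_n}\mu\le1+\epsilon+\frac{U}{2\epsilon\delta n\mu}.$$
*Under Assumption 1, the last term is at most $\Lambda\sqrt m/(\epsilon\delta n)$.*

The left inequality is the upper-bound relaxed efficiency certificate of Arief et al., and it holds for every $n$. The right inequality controls the conservativeness. For fixed $\kappa,\epsilon,\delta$, the estimate has relative accuracy $2\epsilon$ after $m^{1/2+o(1)}$ calls, whatever the dimension and however small $\mu$ is.

### 3.2. Reweighted Mixture Importance Sampling

One may prefer to keep the estimator (2) and change only its weights. With $J$ from (3), set

$$\alpha_j=\frac1{2m}+\frac{\pi_j\,\mathbb 1(j\in J)}{2\sum_{i\in J}\pi_i}.\tag{5}$$

The second term discounts redundant dominating points. The first is a defensive component in the sense of Hesterberg (1995). The weights depend only on the points and on $\kappa$.

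**Theorem 3 (Four-fifths law).** *Under Assumption 1, the mixture IS with weights (5) satisfies*
$$RE\le4\Gamma\Lambda^4m^{4/5},\qquad\text{where }\ \Gamma=\sqrt{2\pi}\Big(1+\sqrt{2\log(m/\mu)}\Big).$$

For fixed $\kappa$, the bound is $\sqrt{\log(1/\mu)}\,m^{4/5+o(1)}$. It applies to Stage 2 of Deep-PrAE, with (5) in place of equal weights, whenever the input is Gaussian and the learned set satisfies Assumption 1.

## 4. Worst-Case Examples

We give three examples. The first limits every algorithm, the second limits every choice of mixture weights, and the third shows that the Gaussian assumption matters.

The first two share one construction, modeled on the random energy model of Derrida (1981). Let $q\to\infty$, put $m=q^q$, and take any rarity parameter $\gamma\ge\log m$. All asymptotic statements are uniform in $\gamma$. The input consists of a common factor $x_0$ and a $q\times q$ array $(x_{li})$.

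For $j=(j_1,\dots,j_q)\in\{1,\dots,q\}^q$, the point $a_j$ has $x_0=\gamma$, has $x_{l,j_l}=b/\sqrt q$ in each row $l$, and is zero elsewhere. The parameter $b>0$ depends on the example. The envelope is a max-pooling layer followed by a linear threshold:

$$\mathcal U=\Big\{x:\ \gamma(x_0-\gamma)+\frac b{\sqrt q}\sum_{l=1}^q\max_ix_{li}\ge b^2\Big\}.\tag{6}$$

The sets in these two examples are *regular*, by which we mean the following:

- They satisfy Assumption 1 and are orthogonally monotone.
- Each has the form $\{g\ge0\}$ for a ReLU network $g$ of size polynomial in $\log m$.
- The $m$ points form a dominating set, and are exactly the points of the set nearest the origin.
- $\log(1/\mu)\sim\gamma^2/2$.

Restricting to $m=q^q$ loses nothing in the exponent, since consecutive values of $\log(q^q)$ have ratio tending to 1.

### 4.1. Example 1: A Barrier for Every Algorithm

**Theorem 4 (Optimality of envelope sampling).** *Fix $\kappa_0\in(0,1)$ and $\tau\in[0,1)$, and let $\kappa=\kappa_0m^{-\tau}$. In dimension $O(\log^3m)$ there is a finite family of regular sets with the same $m$ dominating points, containing a set $\mathcal S_0$, with the following property.*

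*Suppose that an algorithm satisfies $P(\hat\mu\ge\mu/2)\ge3/4$ on every member of the family, and that its expected number of calls on $\mathcal S_0$ is at most $n$, where $n\ge1$. Then, on $\mathcal S_0$,*
$$P\Big(\frac{\hat\mu}\mu\ge\frac{m^{(1+\sqrt\tau)^2/2-o(1)}}n\Big)\ge\frac12.$$
*In particular, achieving $P(|\hat\mu-\mu|\le\mu/2)\ge3/4$ on the family requires $m^{(1+\sqrt\tau)^2/2-o(1)}$ expected calls.*

With $\tau=0$, this matches Theorem 1 and Corollary 1, even if the set fills 99% of every half-space. With $\tau>0$ and $\gamma=\log m$, inequality (1) gives $K\le m^{\tau+o(1)}$, so the exponent in Theorem 2 is also sharp.

### 4.2. Example 2: Under-Estimation with All Dominating Points

**Theorem 5 (Perils of a complete mixture).** *Fix $\kappa\in(0,1)$ and $\eta\in(0,4/5)$. In dimension $q^2+1$ there are regular sets $\mathcal C\subset\mathcal S$, with the same $m$ dominating points, such that $P(\mathcal C)=o(\mu)$, where $\mu=P(\mathcal S)$. Uniformly over all weights in the mixture IS for $\mathcal S$:*

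1. *$RE\ge\gamma m^{4/5-\eta}$ for all large $q$.*
2. *If $n\le\gamma m^{4/5-\eta}$, then with probability tending to 1 no sample lies in $\mathcal S\setminus\mathcal C$, and $\hat\mu_n/\mu\to0$ in probability.*

Part 1 matches Theorem 3 in both $m$ and the rarity. In Part 2, the samples and their labels are the same as they would be for the much rarer set $\mathcal C$. No diagnostic computed from them can tell the two sets apart.

This is the failure described in Theorem 2 of Arief et al., but here no dominating point is missing. It does not contradict their Theorem 1, which treats $m$ and $d$ as constants.

### 4.3. Example 3: Exponential Inputs

Theorem 1 of Arief et al. also covers non-Gaussian light-tailed inputs. For independent $\mathrm{Exp}(1)$ coordinates, the half-space of a point $a$ is $\{x:\sum_i(1-1/a_i)(x_i-a_i)\ge0\}$. We read Assumption 1 with these half-spaces.

**Theorem 6 (Linear cost for exponential inputs).** *Let $\kappa=1/2$ and $m\to\infty$. For independent $\mathrm{Exp}(1)$ inputs in dimension $O(m)$, there is a finite family of orthogonally monotone sets that satisfy Assumption 1 and have the same $m$ dominating points, on which achieving $P(|\hat\mu-\mu|\le\mu/2)\ge3/4$ requires at least $me^{-2\sqrt{\log m}}/300$ expected calls.*

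The bound $U\le m\mu/\kappa$ and the first part of Corollary 1 hold for any input distribution. Hence the optimal exponent here is exactly 1.

## 5. Discussion and Future Work

The linear price of dominating points is real for general light-tailed inputs. For Gaussian inputs under Assumption 1 with fixed $\kappa$, better weights lower its exponent to $4/5$, and envelope sampling lowers it to the optimal $1/2$.

These are statements about exponents. The factor $\Lambda$ is large for moderate $m$, and we make no claim about numerical performance. We also do not charge for finding the dominating points, or for the rejection step in Algorithm 1.

Three questions remain open. If the mixture may use arbitrary centers chosen from the dominating set alone, our results place its exponent only between $1/2$ and $4/5$. If $\mathcal S$ is a union of $m$ convex pieces, one per dominating point, the optimal exponent may be below $1/2$. Finally, we do not know whether $K$ in Theorem 2 can be replaced by $1/\kappa$, up to a factor $m^{o(1)}$ in the bound.

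## References

Arief M, Bai Y, Ding W, He S, Huang Z, Lam H, Zhao D (2021) Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.

Bai Y, Huang Z, Lam H, Zhao D (2020) Rare-event simulation for neural network and random forest predictors. arXiv:2010.04890.

Bai Y, Huang Z, Lam H, Zhao D (2021) Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. *Ann. Appl. Probab.* 28:1099–1135.

Chen WK (2023) A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

Córdoba A, Fefferman R (1975) A geometric proof of the strong maximal theorem. *Ann. of Math.* 102:95–100.

Derrida B (1981) Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24:2613–2626.

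Ehrhard A (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.* 53:281–301.

He HY, Owen AB (2014) Optimal mixture weights in multiple importance sampling. arXiv:1411.3954.

Hesterberg T (1995) Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37:185–194.

Hohenbichler M, Rackwitz R (1983) First-order concepts in system reliability. *Structural Safety* 1:177–188.

Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10:429–448.

Owen AB, Maximov Y, Chertkov M (2019) Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Statist.* 13:231–254.

Paouris G, Valettas P (2018) A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46:1441–1454.

Ron D, Rubinfeld R, Safra M, Weinstein O (2011) Approximating the influence of a monotone Boolean function in $O(\sqrt n)$ query complexity. arXiv:1101.5345.

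Sadowsky JS, Bucklew JA (1990) On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36:579–588.

Sibson R (1969) Information radius. *Z. Wahrsch. Verw. Gebiete* 14:149–160.

## Appendix: Proofs

Write $R=\log m$. We use two known results for $X\sim N(0,I_d)$.

**Ehrhard's inequality** (Ehrhard 1983). For convex sets $A,B$ of positive probability and $\theta\in(0,1)$,
$$\Phi^{-1}\big(P(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(P(A))+(1-\theta)\,\Phi^{-1}(P(B)).$$

**Chen's convexity theorem** (Chen 2023, Theorem 1). If $f$ is convex and $Ee^{tf(X)}<\infty$ for all $t>0$, then $t\mapsto t^{-1}\log Ee^{tf(X)}$, extended by $Ef(X)$ at $0$, is convex on $\mathbb R$.

We also use these standard facts: $\log\bar\Phi$ is concave, and for $t\ge0$,
$$\bar\Phi(t)\le\tfrac12e^{-t^2/2},\qquad t<\varphi(t)/\bar\Phi(t)\le t+1.\tag{7}$$
In particular $2p_j\le\pi_j\le\sqrt{2\pi}(1+r_j)p_j$. This gives (1), and also $K\ge2$.

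### A.1. Proofs for the Envelope

**Proof of Lemma 1.**

*Step 1: the selected family.* For $i\in J$, remove from $\mathcal S\cap H_i$ the half-spaces selected before $i$. The remaining sets are disjoint subsets of $\mathcal S$, and by (3) they have probabilities at least $\kappa p_i/2$. Hence $\sum_{i\in J}p_i\le\sigma$.

By concavity of $\log\bar\Phi$, for every real $t$,
$$P(\ell_i\ge t)=\bar\Phi(r_i+t/\lambda_i)\le p_ie^{-t}.$$
Summing over $J$ gives $P(h\ge t)\le\sigma e^{-t}$.

*Step 2: removing negative correlations.* Fix $j$. Whether or not $j$ was selected, $P(\bigcup_{i\in J}H_i\mid H_j)\ge\kappa/2$.

If $u_i^Tu_j<0$, then $P(H_i\mid u_j^TX=t)$ is nonincreasing in $t$, so $P(H_i\mid H_j)\le p_i$. Such indices together contribute at most $\sigma$, and $\sigma\le\kappa/4$ by Assumption 1. Therefore the function
$$h_j=\max\{\ell_i:i\in J,\ u_i^Tu_j\ge0\}$$
is a maximum over a nonempty set, satisfies $h_j\le h$, and obeys
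$$P(h_j\ge0\mid H_j)\ge\frac\kappa4,\qquad P(h_j\ge s\mid H_j)\le\beta:=\frac\sigma{p_j}e^{-s}.\tag{8}$$

*Step 3: a convex representation.* The map $T(t)=\bar\Phi^{-1}(p_j\bar\Phi(t))$ sends $N(0,1)$ to its conditional law on $[r_j,\infty)$, and $T(t)\ge t$. We claim that $T$ is convex.

The Mills ratio $M(t)=\bar\Phi(t)/\varphi(t)=\int_0^\infty e^{-ty-y^2/2}\,dy$ is convex. Differentiation gives $T'(t)=M(T(t))/M(t)$, and then
$$(\log T')'(t)=\frac{M'(T(t))-M'(t)}{M(t)}\ge0,$$
which proves the claim.

Put $\Psi(x)=x+(T(u_j^Tx)-u_j^Tx)u_j$, so that $\Psi(X)$ has law $P(\cdot\mid H_j)$. Each $\ell_i\circ\Psi$ is an affine function plus $\lambda_i(u_i^Tu_j)T(u_j^Tx)$. Hence $f=h_j\circ\Psi$ is convex.

*Step 4: comparing the tails.* Let $A=\{f<-ks\}$ and $B=\{f<s\}$. Since $h_j\le h$, it suffices to prove that $P(A)\le(\beta e^{V\sqrt{2s}})^{k^2}$. We may assume that $P(A)>0$ and $\beta<1$.

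Put $w=\sqrt{2\log(1/\beta)}$. Since $p_j\le\mu/\kappa\le\sigma$, we have $w\le\sqrt{2s}$. If $w\le V$, then $\beta e^{Vw}\ge1$ and there is nothing to prove.

So assume that $w>V$, and let $z=\bar\Phi^{-1}(\beta)>0$. From $\beta\ge\varphi(z+1)\ge e^{-(z+2)^2/2}$ we get $z\ge w-2$. By (7), $v=\bar\Phi^{-1}(\kappa/4)$ satisfies $0<v\le\sqrt{2\log(2/\kappa)}$, so $2+2v\le V$.

The sets $A$ and $B$ are convex, and convexity of $f$ gives
$$\tfrac1{k+1}A+\tfrac k{k+1}B\subset\{f<0\}.$$
By (8), $P(f<0)\le\Phi(v)$ and $P(B)\ge\Phi(z)$. Ehrhard's inequality now yields
$$\Phi^{-1}(P(A))\le(k+1)v-kz\le-k(w-V).$$
Therefore $P(A)\le e^{-k^2(w-V)^2/2}\le(\beta e^{Vw})^{k^2}$, which proves (4). ∎

**Proof of Theorem 1.** By Lemma 1 with $k=1$,
$$U\le P(h\ge-s)+\sum_jp_j\,P(h<-s\mid H_j)\le\sigma e^s+m\sigma e^{-s+V\sqrt{2s}}.$$
Taking $s=R/2$ gives $U\le2\sigma\sqrt m\,e^{V\sqrt R}=2\Lambda\sqrt m\,\mu$. ∎

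**Proof of Theorem 2.** Fix $\theta\in(0,1)$. Write $g_j(x)=a_j^T(x-a_j)$ and $\mu_j=P(\mathcal S\cap H_j)>0$. We first replace the indicator of $\mathcal S$ by a log-convex function, whose form is that of the minimizer in Sibson's (1969) information radius.

*Step 1: the substitute.* For $c\in\mathbb R_+^m$, let $G_c=(\sum_jc_je^{\theta g_j})^{1/\theta}$. The function
$$c\mapsto\theta\,EG_c-\sum_jc_j\mu_j$$
is continuously differentiable. It is coercive, because $EG_c\ge c_j^{1/\theta}\pi_j$ for each $j$. Let $c$ be a minimizer, and write $G=G_c$. The first-order conditions are
$$E[G^{1-\theta}e^{\theta g_j}]\ge\mu_j,\quad\text{with equality when }c_j>0.\tag{9}$$
In particular $c\ne0$. Multiply (9) by $c_j$ and sum over $j$. Since $g_j\ge0$ on $H_j$, Hölder's inequality gives
$$EG=\sum_jc_j\mu_j\le E[\mathbb 1_{\mathcal S}G^\theta]\le\mu^{1-\theta}(EG)^\theta.$$
Hence $EG\le\mu$.

*Step 2: a negative moment.* The function $f_j(x)=\log G(a_j+x)-g_j(a_j+x)$ is convex and Lipschitz. By a change of measure,
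$$\psi_j(t):=\frac1t\log Ee^{tf_j(X)}=\frac1t\log\frac{E[G^te^{(1-t)g_j}]}{\pi_j}.$$
We have $1-\theta=\frac\theta{1+\theta}(-\theta)+\frac1{1+\theta}\cdot1$, so Chen's theorem gives
$$(1+\theta)\psi_j(1-\theta)\le\theta\psi_j(-\theta)+\psi_j(1)=\log\frac{EG}{E[G^{-\theta}e^{(1+\theta)g_j}]}.$$
By (9), $\psi_j(1-\theta)\ge-(\log K)/(1-\theta)$. Using $EG\le\mu$ and $g_j\ge0$ on $H_j$, we obtain
$$E[G^{-\theta}\mathbb 1_{H_j}]\le\mu K^{(1+\theta)/(1-\theta)}.$$

*Step 3: conclusion.* Sum over $j$ and apply Hölder's inequality:
$$U\le\big(E[G^{-\theta}\mathbb 1_{\mathcal U}]\big)^{\frac1{1+\theta}}(EG)^{\frac\theta{1+\theta}}\le\mu\,m^{\frac1{1+\theta}}K^{\frac1{1-\theta}}.$$
Since $2\le K<m$, we may take $\theta=(\sqrt R-\sqrt{\log K})/(\sqrt R+\sqrt{\log K})$. This gives the stated bound. ∎

**Proof of Corollary 1.** The count $Y$ is binomial with mean $\nu=n\mu/U$. With $c=1/(4\epsilon\delta)$, Chebyshev's inequality gives
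$$P(|Y-\nu|>\epsilon\nu+c)\le\frac{\nu}{(\epsilon\nu+c)^2}\le\frac1{4\epsilon c}=\delta.$$
Outside this event, $(1-\epsilon)\nu\le Y+c\le(1+\epsilon)\nu+2c$. Divide by $\nu$ for the first claim, and apply Theorem 1 for the second. ∎

### A.2. Proof for the Reweighted Mixture

**Proof of Theorem 3.** If $r_j>\sqrt{2\log(m/\mu)}$, then $\pi_j<\mu/m$. Otherwise $\pi_j\le\Gamma p_j$ by (7). Hence
$$\pi_j\le\max\{\Gamma p_j,\mu/m\},\qquad\sum_{i\in J}\pi_i\le\Gamma\sigma+\mu\le2\Gamma\sigma.$$

We bound the likelihood ratio in two ways. The first term of (5) gives $L\le2m\pi_j$ on $H_j$. Next, $a_i^T(x-a_i)=(r_i/\lambda_i)\ell_i(x)$ with $0<r_i/\lambda_i<1$. So the second term of (5) gives
$$L\le4\Gamma\sigma m^{4/5}\quad\text{on }\{h\ge-4R/5\}.\tag{10}$$

Call $j$ *light* if $p_j\le\sigma m^{-1/5}$, and *heavy* otherwise. For light $j$ we have $\pi_j\le\Gamma\sigma m^{-1/5}$, so the bound in (10) holds on all of $H_j$.

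For heavy $j$ we have $\pi_j\le\Gamma p_j$. Lemma 1 with $k=2$ and $s=2R/5$ gives
$$E\big[L\,\mathbb 1(X\in H_j,\ h<-4R/5)\big]\le2m\Gamma p_j^2\Big(\frac\sigma{p_j}\Big)^4m^{-8/5}e^{4V\sqrt R}\le2\Gamma\sigma^2m^{-1/5}e^{4V\sqrt R},$$
where the last step uses $(\sigma/p_j)^2<m^{2/5}$.

Since $\mathcal S\subset\mathcal U$ and there are at most $m$ heavy indices,
$$\tilde E[Z^2]=E[L\mathbb 1_{\mathcal S}]\le4\Gamma\sigma\mu\,m^{4/5}+2\Gamma\sigma^2m^{4/5}e^{4V\sqrt R}\le4\Gamma\Lambda^4m^{4/5}\mu^2.\qquad∎$$

### A.3. Proofs for the Examples

We first show that a gap between a set and its envelope forces many simulator calls. The device of hiding a feature behind a threshold function is familiar from query lower bounds for monotone Boolean functions (see, e.g., Ron et al. 2011).

**Lemma 2 (Hidden failures).** *Let $\mathcal C\subset\mathcal U$ be orthogonally monotone, with $2\le D:=P(\mathcal U)/P(\mathcal C)<\infty$. Let $r=\lceil\log_2D\rceil$, and append $N=8r^3$ independent coordinates with continuous distributions. There is a finite family of orthogonally monotone sets between $\mathcal C\times\mathbb R^N$ and $\mathcal U\times\mathbb R^N$, containing a set $\mathcal S_0$, with the following property.*

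*Suppose that $P(\hat\mu\ge\mu/2)\ge3/4$ on every member, and that the expected number of calls on $\mathcal S_0$ is at most $n$, where $n\ge1$. Then $P(\hat\mu/\mu\ge D/(100n))\ge1/2$ on $\mathcal S_0$. If also $P(\hat\mu\le3\mu/2)\ge3/4$ on $\mathcal S_0$, then $n\ge D/150$.*

**Proof.** Call a new coordinate *high* if it is at least its median. Let $\mathcal T$ be the event that at least $4r^3+4r^2$ new coordinates are high. Hoeffding's inequality gives $P(\mathcal T)\le e^{-4r}\le1/D$.

For $A\subset\{1,\dots,N\}$ with $1\le|A|\le r$, let $\mathcal T_A$ be the event that all coordinates in $A$ are high. The family consists of
$$\mathcal S_0=(\mathcal C\times\mathbb R^N)\cup(\mathcal U\times\mathcal T),\qquad\mathcal S_A=\mathcal S_0\cup(\mathcal U\times\mathcal T_A).$$
These sets are monotone, with $P(\mathcal S_0)\le2P(\mathcal C)$ and $P(\mathcal S_A)\ge2^{-|A|}P(\mathcal U)$.

Let $k$ be the least integer with $2^k\ge4en$. If $k>r$, then $D<4en$ and $D/(100n)<1/2$, so the first claim follows from the guarantee on $\mathcal S_0$.

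Otherwise, choose $A$ uniformly among the sets of size $k$. A point of $\mathcal S_A\setminus\mathcal S_0$ has its new coordinates in $\mathcal T_A\setminus\mathcal T$. Outside $\mathcal T$, the fraction of high coordinates is below $(1+1/r)/2$. So any fixed point lies in $\mathcal S_A\setminus\mathcal S_0$ with probability at most
$$2^{-k}(1+1/r)^k\le e2^{-k}.$$

The run on $\mathcal S_0$ is independent of $A$. It therefore queries $\mathcal S_A\setminus\mathcal S_0$ with probability at most $ne2^{-k}\le1/4$. Hence, for some fixed $A$, the runs on $\mathcal S_0$ and $\mathcal S_A$ with the same random seed coincide with probability at least $3/4$.

Now apply the guarantee on $\mathcal S_A$. With probability at least $1/2$, the output on $\mathcal S_0$ is at least
$$\frac{P(\mathcal S_A)}2\ge\frac{P(\mathcal U)}{16en}\ge\frac{D\,P(\mathcal S_0)}{32en}\ge\frac{D\,P(\mathcal S_0)}{100n}.$$
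Under the last hypothesis this event meets $\{\hat\mu\le3\mu/2\}$, which gives $n\ge D/150$. ∎

Next we collect estimates for the construction (6). Put
$$\rho=\sqrt{2R},\qquad\xi=\gamma(x_0-\gamma),\qquad W=\sqrt q\,\min_l\max_ix_{li}.$$
The variables $\xi$ and $W$ are independent, and by (6),
$$\{\xi+bW\ge b^2\}\subset\mathcal U.\tag{11}$$
Define the *core*
$$\mathcal C=\big(\mathcal U\cap\{\xi\ge t_0\}\big)\cup\bigcup_j\{x:x\ge a_j\},\qquad t_0=\frac{b\gamma\,\bar\Phi^{-1}(\kappa)}{\sqrt{\gamma^2+b^2}}.$$

**Lemma 3 (Common-factor estimates).** *Let $0<b\le\rho$ and $\kappa=\kappa_0m^{-\tau}$, with $\kappa_0\in(0,1)$ and $\tau\in[0,1)$ fixed. As $q\to\infty$:*

1. *$P(\xi\ge t)=\bar\Phi(\gamma)e^{-t+O(1)}$ whenever $|t|=O(R)$.*
2. *$P(W\ge c\rho)\ge m^{1-c^2-o(1)}$ for each fixed $c\ge1$.*
3. *$P(\mathcal C)\le\bar\Phi(\gamma)e^{-\sqrt\tau\,b\rho+o(R)}$.*
4. *$\mathcal C$ is regular. So is every monotone set between $\mathcal C$ and $\mathcal U$ that has a ReLU representation of size polynomial in $\log m$. The same holds after appending Gaussian coordinates, with the points $a_j$ padded by zeros.*

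**Proof.** *Part 1.* We have $P(\xi\ge t)=\bar\Phi(\gamma+t/\gamma)$, and $t/\gamma=O(1)$ because $\gamma\ge R$. By (7), the derivative of $-\log\bar\Phi$ is $\gamma+O(1)$ between $\gamma$ and $\gamma+t/\gamma$. Integrating gives the claim.

*Part 2.* Let $p=\bar\Phi(c\sqrt{2\log q})$. Then $p=q^{-c^2-o(1)}$ and $qp\le1$, so
$$P(W\ge c\rho)=(1-(1-p)^q)^q\ge(qp/2)^q=m^{1-c^2-o(1)}.$$

*Part 3.* We have $\bar\Phi^{-1}(\kappa)=(\sqrt\tau+o(1))\rho$ and $b/\gamma\to0$, so $t_0=\sqrt\tau\,b\rho+o(R)$. On the orthants $\{x\ge a_j\}$, all array entries are nonnegative and $x_0\ge\gamma$. Their union thus has probability at most $2^{-q^2}\bar\Phi(\gamma)$. Since $q^2/R\to\infty$, Part 1 gives the claim.

*Part 4.* All $a_j$ are nonnegative, so $\mathcal C\subset\mathcal U$ and both sets are monotone. Decompose
$$X_0=\frac{\gamma\,u_j^TX+b\,\zeta}{\sqrt{\gamma^2+b^2}},$$
where $\zeta\sim N(0,1)$ is independent of $u_j^TX$. On $H_j$ we have $u_j^TX\ge\sqrt{\gamma^2+b^2}$, and hence $\xi\ge b\gamma\zeta/\sqrt{\gamma^2+b^2}$. Therefore
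$$P(\mathcal C\mid H_j)\ge P(\zeta\ge\bar\Phi^{-1}(\kappa))=\kappa.$$

Any set between $\mathcal C$ and $\mathcal U$ thus has $\kappa p_1\le\mu\le mp_1$. Since $\gamma\ge R$, this gives $\log(1/\mu)\sim\gamma^2/2$, and $\mu\le\kappa^2/8$ for large $q$.

The points $a_j$ lie in $\mathcal C$, are distinct, and have equal norms. Each is the unique point of $H_j$ nearest the origin, so $a_i\notin H_j$ for $i\ne j$. They therefore form a dominating set and are exactly the nearest points.

Finally, the union of the orthants equals $\{x_0\ge\gamma,\ \min_{l,i}x_{li}\ge0,\ W\ge b\}$. Together with (6), this expresses $\mathcal C$ by $O(q^2)$ affine, maximum and minimum operations, which ReLU units implement. Appending coordinates changes none of these arguments. ∎

**Proof of Theorem 4.** Take $b=(1+\sqrt\tau)\rho/2$. By (11) and Lemma 3,
$$U\ge P(W\ge\rho)\,P(\xi\ge b^2-b\rho)\ge\bar\Phi(\gamma)e^{b\rho-b^2-o(R)}.$$
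Hence
$$D=\frac U{P(\mathcal C)}\ge\exp\{(1+\sqrt\tau)b\rho-b^2-o(R)\}=m^{(1+\sqrt\tau)^2/2-o(1)}.$$

Apply Lemma 2. Since $D\le m/\kappa$, it appends $O(R^3)$ coordinates. The events $\mathcal T$ and $\mathcal T_A$ are threshold events for an order statistic and for a minimum. A sorting network computes these with $O(N^2)$ maxima and minima. By Lemma 3, every member of the family is regular. ∎

**Proof of Theorem 5.** Take $\tau=0$ and $b=\rho/\sqrt5$, so that $b^2=2R/5$. Choose $c\in(\sqrt5,3)$ with $c^2/5-1=4/5-\eta/2$. Let
$$\mathcal B=\{\xi\ge-(c-1)b^2,\ W\ge cb\},\qquad\mathcal S=\mathcal C\cup\mathcal B.$$
By (11), $\mathcal B\subset\mathcal U$, so $\mathcal S$ is regular by Lemma 3. The same lemma gives $P(\mathcal C)\le\bar\Phi(\gamma)m^{o(1)}$ and
$$P(\mathcal B)\ge\bar\Phi(\gamma)\,m^{2(c-1)/5+1-c^2/5-o(1)}=\bar\Phi(\gamma)\,m^{(3-c)(1+c)/5-o(1)}.$$
Since $c<3$, it follows that $P(\mathcal C)=o(\mu)$.

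Now sample from any one component $N(a_j,I)$. On $\mathcal S\setminus\mathcal C$ we have $-(c-1)b^2\le\xi<t_0$. This confines $x_0$ to an interval of length $O(R/\gamma)$.

In addition, every row must have an entry of at least $cb/\sqrt q$. One entry of each row has mean $b/\sqrt q$, and the others have mean zero. By (7), a given row meets the requirement with probability at most
$$\bar\Phi\Big(\frac{(c-1)b}{\sqrt q}\Big)+q\,\bar\Phi\Big(\frac{cb}{\sqrt q}\Big)\le\tfrac12q^{-(c-1)^2/5}+\tfrac12q^{1-c^2/5}\le q^{1-c^2/5},$$
where the last step uses $c\le3$. The rows and $x_0$ are independent. Averaging over the components, for any weights,
$$\tilde P(\mathcal S\setminus\mathcal C)\le O(R/\gamma)\,m^{-4/5+\eta/2}.\tag{12}$$

The Cauchy–Schwarz inequality gives $\tilde E[Z^2]\ge P(\mathcal S\setminus\mathcal C)^2/\tilde P(\mathcal S\setminus\mathcal C)$. Since $P(\mathcal S\setminus\mathcal C)\sim\mu$, Part 1 follows from (12).

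If $n\le\gamma m^{4/5-\eta}$, then by (12) some sample lies in $\mathcal S\setminus\mathcal C$ with probability $O(Rm^{-\eta/2})\to0$. When none does, $\hat\mu_n$ equals the unbiased IS estimator of $P(\mathcal C)$ built from the same samples. By Markov's inequality, that estimator exceeds $\epsilon\mu$ with probability at most $P(\mathcal C)/(\epsilon\mu)\to0$, for each fixed $\epsilon>0$. This proves Part 2. ∎

**Proof of Theorem 6.** Let $X_0,\dots,X_m$ be independent $\mathrm{Exp}(1)$ variables. Take $B=\sqrt R$ and any $\gamma\ge R$. Let $a_j$ have coordinate $0$ equal to $\gamma$, coordinate $j$ equal to $B$, and all other coordinates equal to $1$. Then
$$H_j=\{x:x_0\ge\gamma-\omega(x_j-B)\},\qquad\omega=\frac{1-1/B}{1-1/\gamma}\in(0,1).$$
Let $\mathcal C=\mathcal U\cap\{x_0\ge\gamma\}$. This set is monotone and contains every $a_j$, while $a_j\notin H_i$ for $i\ne j$. So the points form a dominating set for every set between $\mathcal C$ and $\mathcal U$.

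Conditioning on $X_j$ gives
$$P(H_j)\le\frac{e^{-\gamma-\omega B}}{1-\omega},\qquad P(\mathcal C\cap H_j)\ge P(H_j\cap\{x_j\le B\})=\frac{e^{-\gamma-\omega B}}{1-\omega}\big(1-e^{-(1-\omega)B}\big).$$
Since $(1-\omega)B\to1$, we have $P(\mathcal C\mid H_j)\ge1/2$ for large $m$. The first bound also gives $U\le me^{-\gamma-\omega B}/(1-\omega)\to0$. Thus Assumption 1 holds for every set between $\mathcal C$ and $\mathcal U$.

Next, $P(\mathcal C)\le e^{-\gamma}$, whereas
$$U\ge P\big(\max_{j\ge1}X_j\ge R\big)\,e^{-\gamma+\omega(R-B)}\ge\tfrac12e^{-\gamma+(\sqrt R-1)^2}.$$
Hence $D\ge\frac12me^{-2\sqrt R}$.

Apply Lemma 2 with exponential coordinates, of which there are $O(R^3)$ because $D\le2m$. Pad each $a_j$ with ones, which leaves its half-space unchanged. The expected number of calls is at least $D/150\ge me^{-2\sqrt R}/300$. ∎
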